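\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{The exponential price of accuracy in learning homogeneous multi-index models and deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network without biases is a Lipschitz, positively homogeneous function of the directions selected by its first layer. On Gaussian data, all such functions can be learned in time polynomial in the dimension $d$. However, for $k$ directions, Lipschitz constant $L$ and accuracy $\eps$, the best known algorithms pay a factor $\exp(O(k^3L^2/\eps^2))$, and it has been open whether an exponential dependence on the accuracy is needed at all. We show that, for statistical query algorithms, the right factor is $\exp(\Theta(kL/\eps))$. More precisely: (i) we give an algorithm that uses $d\,e^{O(kL/\eps)}$ samples, runs in time nearly quadratic in $d$, and tolerates label noise; (ii) we prove that no statistical query algorithm with a fixed polynomial dependence on $d$ has an exponent of smaller order, even for exact labels produced by a ReLU network; (iii) for networks with $S$ neurons, we show that such an algorithm can be polynomial in $L/\eps$ only at a cost doubly exponential in $S$. The proofs make quantitative the grand staircase of Troiani et al., which reduces the question to bounding the conditional second moments available at a single stair.
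\end{abstract}

\section{Introduction}

Few classes of deep networks are known to be learnable without conditions on their weights. The main example is the class of bias-free ReLU networks with Gaussian inputs. Whatever its depth, such a network is a \emph{homogeneous multi-index model}:
\begin{equation}\label{eq:model}
f(x)=g(Wx),\qquad W\in\R^{k\times d},\qquad g(sz)=s\,g(z)\ \text{ for all } s>0.
\end{equation}
Other examples are maxima of linear forms, norms of $k$ linear measurements, and bias-free networks with leaky ReLU or max-pooling layers.

\citet{CKM} proved that $L$-Lipschitz bias-free ReLU networks can be learned in time $\tilde O(d^2)$, times a factor that depends on the network and is exponential in $\mathrm{poly}(L/\eps)$. \citet{DIKR} removed the dependence on the size of the network and covered all of \eqref{eq:model}, using $d^2\,2^{O(k^3L^2/\eps^2)}$ samples.\footnote{Their $\eps$ bounds the squared error of a target of unit norm, while ours bounds its square root. Identifying the two is the comparison more favourable to their result.} To our knowledge, this is the best known bound.

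The dependence on accuracy in these results has no statistical explanation. If the row space of $W$ is given, $(kL/\eps)^{O(k)}$ samples suffice. For one hidden layer, \citet{CDGKM} replaced the exponential by a polynomial in $d/\eps$ whose degree grows with the width. The lower bounds of \citet{DIKR} concern the exponent of $d$. It therefore remained open whether the exponential in $L/\eps$ is inherent and, if it is, what its true order is.

We answer both questions using the \emph{grand staircase} of \citet{Troiani}. Once a subspace $U$ has been learned, they linearise the Bayes-optimal denoiser along the remaining directions. This gives a threshold $\alpha(U)$ on the number of samples per dimension above which message passing finds a new direction. Their analysis concerns weak recovery for a fixed, known link. We instead ask how large $\alpha(U)$ can be over a whole class of links while the prediction error on $U$ still exceeds $\eps$. Our {\bf main contributions} are the following.
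\begin{itemize}
\item We prove that $\alpha(U)\le e^{O(kL/\eps)}$ at every such stair. We turn this into an algorithm that learns any target \eqref{eq:model}, without knowing its link, from $d\,e^{O(kL/\eps)}$ noisy samples (Theorem~\ref{thm:upper}).
\item We construct targets with $\alpha(U)\ge e^{\Omega(kL/\eps)}$, for which conditional moments of any fixed order are just as small. This gives a statistical query (SQ) lower bound that matches the exponent in both $k$ and $L/\eps$ (Theorem~\ref{thm:lower}). It also holds for ReLU networks (Corollary~\ref{cor:relu}).
\item We show that the obstruction already appears in small networks. An SQ learner of cost $\Gamma(S)\,\mathrm{poly}(d,L/\eps)$ for networks with $S$ neurons must have $\Gamma(S)\ge\exp(2^{\Omega(S)})$ (Theorem~\ref{thm:size}).
\end{itemize}

\paragraph{Further related work ---}
The scheme of growing a subspace by filtered second moments is that of \citet{CKM} and \citet{DIKR}. So is the use of the residual against a homogeneous function of the learned coordinates. Both works detect a direction through very large residuals, which are too rare to give the optimal exponent. Our tests, and their analysis by analytic continuation, replace this step. \citet{DLB} showed that piecewise linear links have generative leap at most two, which gives $O(d)$ samples with a constant depending on the link.

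Stronger guarantees are known for one hidden layer. \citet{DK} obtain time $(d/\eps)^{O(k)}$ for $k$ neurons, and positive combinations of ReLUs can now be learned in fully polynomial time \citep{DDWZ,Zheng}. These results do not cover \eqref{eq:model} or deep networks. In the other direction, \citet{CGKM} proved hardness for noiseless networks whose size is polynomial in $d$. Our hard targets can have $k$ constant.

SQ lower bounds from moment matching with singular conditional laws are due to \citet{DKRS} and \citet{DIKR}. We prove a simple second-moment version adapted to our parameters. Deterministic links with many vanishing conditional moments were constructed by \citet{DPLB}. Our constructions also borrow the planar rotation symmetry of \citet{DKKZ}, the inversion argument of \citet{DS}, periodic targets \citep{SVWX}, and folding by depth \citep{Telgarsky}.

\section{Settings and definitions}

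We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Running times count operations on real numbers.

\begin{definition}[Homogeneous multi-index models]
The class $\cH(k,L)$ consists of the $L$-Lipschitz, positively homogeneous functions $f:\R^d\to\R$ that depend only on the projection onto a subspace $V$ of dimension $k$. Samples are pairs $(x,y)$ with $x\sim\cN(0,I_d)$ and $y=f(x)+\xi$. The noise $\xi$ is centred, independent of $x$, and satisfies $\E\xi^4\le L^4$. Learning to accuracy $\eps$ means returning $\hat f$ with $\|\hat f-f\|_2\le\eps$.
\end{definition}

All our lower bounds have $\xi=0$.

\begin{definition}[SQ learner, \citealp{Kearns}]
An SQ learner adaptively makes $Q\ge1$ measurable queries $\psi:\R^d\times\R\to[-1,1]$. Each is answered by an arbitrary number within $\tau\in(0,1]$ of $\E\psi(x,y)$. The learner must succeed with probability $2/3$ for every target and every valid oracle. Its \emph{cost} is $Q/\tau^2$.
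\end{definition}

For a subspace $U$ of dimension $\ell$, let $P$ be the projector onto $U^\perp$, and write $x=u+z$ with $z=Px$. Let $v$ be the projection of $z$ onto $PV$, and set $q=\dim PV\le k$. Then $f(x)=f(u+v)$.

\begin{definition}[Threshold of a stair]
Let $J_U=\E[zz^\top-P\mid u,y]$, and define
\[
\frac1{\alpha(U)}=\sup_{\|M\|_F=1}\big\|\E[J_UMJ_U]\big\|_F .
\]
\end{definition}

This is the grand staircase threshold of \citet{Troiani} in the case where $U$ is known exactly, with $J_U$ the Jacobian of the optimal denoiser. The matrix $J_U$ is supported on $PV$. Choosing $M$ proportional to the projector onto $PV$ gives the first inequality below, and the triangle inequality gives the second:
\begin{equation}\label{eq:alpha}
k^{-1}\,\E\|J_U\|_F^2\ \le\ 1/\alpha(U)\ \le\ \E\|J_U\|_F^2 .
\end{equation}

\section{Climbing a stair ($\alpha\le e^{O(kL/\eps)}$)}

Normalise $L=1$, and let $\eps\le1/4$ and $2k\le\ell\le5k$. Write $t=|u|^2$ and $\omega=u/|u|$, and let $p_\ell$ be the density of $t$. Set
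\[
t_*=k/\eps^2,\qquad I=[t_0,t_1]=[k\eps^2/3,\ 20k/\eps],\qquad \lambda=e^{-C_0k/\eps},
\]
where $C_0$ is a sufficiently large absolute constant. Let $Y_1,\dots,Y_N$ be an orthonormal basis of the polynomials of degree at most $m=\lceil\eps^{-2}\rceil$ on the unit sphere of $U$, for the uniform probability measure. The link is unknown, so we probe $J_U$ with a fixed family of functions.

\begin{definition}[Tests]\label{def:tests}
For $s\in I\cap(t_0+\lambda\mathbb Z)$ and $1\le a\le N$, define
\[
\cT_{s,0}=\frac{\mathbf 1\{t_0\le t\le s\}}{2t\,p_\ell(t)}\cdot\frac{y^2}{t},
\qquad
\cT_{s,a}=\frac{\mathbf 1\{t_0\le t\le s\}}{2t\,p_\ell(t)}\cdot\frac{y\,Y_a(\omega)}{\sqrt t}.
\]
The matrix of a test $\cT$ is $M(\cT)=\E[\cT\,(zz^\top-P)]=\E[\cT J_U]$.
\end{definition}

\begin{proposition}\label{prop:stair}
Let $f\in\cH(k,1)$. If $\|M(\cT)\|\le3\lambda$ for every test, then some $h\in\mathrm{span}(Y_a)$ satisfies $\big\|f-|u|h(\omega)\big\|_2\le6\eps$.
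\end{proposition}

The mechanism is as follows. By homogeneity, $f(x)/|u|=f(\omega+v/\sqrt t)$. Changing the observed radius therefore has the same effect as rescaling the hidden coordinates. Consequently, the traces of the test matrices measure the increments of
\begin{equation}\label{eq:G}
G(t)=\E_{\omega,v}\big[(f(\omega+v/\sqrt t)-h(\omega))^2\big].
\end{equation}
For a suitable $h$, the Poincar\'e inequality makes $G(t_*)$ small. So if the error is large, $G$ must drop somewhere before $t_*$. Observing that drop directly could take $e^{\Theta(k/\eps^2)}$ samples. However, $G$ is analytic, and a drop at $t\asymp k/\eps^2$ forces a variation of size $e^{-O(k/\eps)}$ already at $t\asymp k/\eps$. These smaller radii occur with probability $e^{-O(k/\eps)}$.

Repeating this step gives the algorithm of Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:upper}
Let $d\ge5k$ and $0<\eps\le L$. There is an algorithm that learns $\cH(k,L)$ to accuracy $\eps$, with probability at least $9/10$, using
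\[
d\,e^{O(kL/\eps)}\ \text{ samples and time }\ d^2\log d\cdot e^{O(kL/\eps)} .
\]
It has an SQ implementation of cost $d^4e^{O(kL/\eps)}$.
\end{theorem}

\begin{corollary}\label{cor:alpha}
Let $d\ge5k$, $f\in\cH(k,L)$ and $U\subset V$. If $\|f-\E[f\mid u]\|_2\ge\eps$, then $\alpha(U)\le e^{O(kL/\eps)}$.
\end{corollary}

\section{Hard stairs ($\alpha\ge e^{\Omega(kL/\eps)}$)}

Our tests use only $y$ and $y^2$, and only second moments of $z$. Neither other transformations of the label nor moments of any fixed higher order can improve the order of the exponent.

\begin{theorem}\label{thm:lower}
For every integer $A\ge1$ there is $c>0$ with the following property. If $k\ge8$, $\eps\le cL$ and $d\ge k^8/c$, then every SQ learner for $\cH(k,L)$ with accuracy $\eps$ and noiseless labels has
\[
Q/\tau^2\ \ge\ c\,\min\{d^A,\ e^{ckL/\eps}\}.
\]
\end{theorem}

Suppose a learner has cost $d^A\,\Gamma(k,L/\eps)$ in every dimension. Apply the theorem with $2A$ in place of $A$ and with $d=\lceil e^{ckL/(2A\eps)}\rceil$. For $k\ge8$ and $\eps/L$ small enough, this gives $\Gamma\ge e^{\Omega_A(kL/\eps)}$. Together with Theorem~\ref{thm:upper}, \emph{the optimal factor $\Gamma$ is $\exp(\Theta_A(kL/\eps))$ for every fixed $A\ge4$.}

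The proof separates an SQ criterion from the construction of the target.

\begin{definition}
Let $F:\R^\ell\times\R^q\to\R$, and let $u,v$ be independent standard Gaussian vectors. With $H_{\mathbf j}$ the orthonormal Hermite polynomials on $\R^q$, set
\[
\kappa_D(F)=\sum_{1\le|\mathbf j|\le D}\E\Big[\E[H_{\mathbf j}(v)\mid u,F(u,v)]^2\Big].
\]
We call $F$ \emph{$a$-spread} if $\E_u\sup_b\PP(|F(u,v)-b|<a\mid u)\le9/10$.
\end{definition}

\begin{lemma}\label{lem:sq}
Let $F$ be $a$-spread, let $\PP(\tilde F\ne F)\le\beta$, and let $d'\ge Cq^8$. Consider the targets $\tilde F(u,Wx')$ on $\R^\ell\times\R^{d'}$, where $W\in\R^{q\times d'}$ has orthonormal rows. Every SQ learner with accuracy $a/5$ for these targets has
\[
Q/\tau^2\ \ge\ C^{-1}\big(\kappa_D(F)+C_D\,(d')^{-(D+1)/4}+\beta^2\big)^{-1}.
\]
Here $C$ is an absolute constant and $C_D$ depends only on $D$.
\end{lemma}

\begin{proposition}\label{prop:hard}
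For every $D$ there are $\Lambda_D,c_D>0$ with the following property. For all $q\ge4$ and $0<\vartheta\le c_D$, there is a positively homogeneous, $\Lambda_D$-Lipschitz function $F:\R^q\times\R^q\to\R$ that is $(\vartheta/16)$-spread and satisfies $\kappa_D(F)\le e^{-c_Dq/\vartheta}$.
\end{proposition}

We first design a random label whose conditional density, as a function of the hidden coordinates, has no nonzero frequencies below $\sqrt q/100$. We then make the label deterministic, drawing its randomness from a function of $v/|v|$ that low-degree polynomials cannot detect.

If $U$ is the first factor, then $\E\|J_U\|_F^2\le2\kappa_2(F)$. By \eqref{eq:alpha}, the exponent in Corollary~\ref{cor:alpha} is therefore also of the right order.

\paragraph{Remarks on GD ---}
Theorem~\ref{thm:lower} allows arbitrary dependence of the queries on $y$. It thus covers gradient descent on any loss, provided that the coordinates of the gradient are bounded and their population means are known only up to arbitrary errors of size $\tau$. The proof even reveals the first $q$ relevant directions to the learner, so the entire cost comes from one stair.

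\section{ReLU networks}

Theorem~\ref{thm:upper} applies to bias-free ReLU networks of any width and depth. Among SQ guarantees that are independent of the size of the network, its exponent is optimal.

\begin{corollary}\label{cor:relu}
Theorem~\ref{thm:lower} remains true for the subclass of $\cH(k,L)$ computed by bias-free ReLU networks whose first layer has rank at most $k$.
\end{corollary}

The networks in this corollary may be very large. For networks with $S$ neurons, one could still hope to keep the factor $2^{\mathrm{poly}(S)}$ of \citet{CKM} and be polynomial in everything else. This too is impossible for SQ learners.

\begin{theorem}\label{thm:size}
Fix $A\ge1$. Suppose that an SQ learner has cost at most $\Gamma(S)\,(dL/\eps)^A$ for noiseless, $L$-Lipschitz, bias-free ReLU networks with at most $S$ neurons. Then $\Gamma(S)\ge\exp(2^{cS})$ for all sufficiently large $S$, where $c>0$ is an absolute constant.
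\end{theorem}

Here the hard target is periodic in the logarithm of the ratio between the hidden and observed radii. A network of size $S$ can compute $2^{\Omega(S)}$ very short periods, and the conditional moments are exponentially small in the frequency.

\paragraph{Final remarks ---}
In Theorem~\ref{thm:upper}, the sample size is linear in $d$ for every homogeneous Lipschitz model. The difficulty of the class lies in the constant of proportionality, which the staircase threshold measures. Our lower bounds are for SQ algorithms and do not exclude other ways of exploiting exact labels. The constant in Theorem~\ref{thm:lower} depends on $A$, and we have not determined this dependence.

\begin{thebibliography}{99}\small
\bibitem[Alexandrova et al.(1999)]{ABP} D.~Alexandrova, V.~Bogachev, A.~Pilipenko. On the convergence of induced measures in variation. \emph{Sbornik: Mathematics} 190, 1999.
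\bibitem[Chen et al.(2021)]{CKM} S.~Chen, A.~Klivans, R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. \emph{FOCS}, 2021. arXiv:2009.13512.
\bibitem[Chen et al.(2022)]{CGKM} S.~Chen, A.~Gollakota, A.~Klivans, R.~Meka. Hardness of noise-free learning for two-hidden-layer neural networks. \emph{NeurIPS}, 2022.
\bibitem[Chen et al.(2023)]{CDGKM} S.~Chen, Z.~Dou, S.~Goel, A.~Klivans, R.~Meka. Learning narrow one-hidden-layer ReLU networks. arXiv:2304.10524, 2023.
\bibitem[Damian et al.(2024)]{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~Lee, J.~Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
\bibitem[Damian et al.(2025)]{DLB} A.~Damian, J.~Lee, J.~Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
\bibitem[Diakonikolas and Kane(2024)]{DK} I.~Diakonikolas, D.~Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. \emph{COLT}, 2024.
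\bibitem[Diakonikolas et al.(2020)]{DKKZ} I.~Diakonikolas, D.~Kane, V.~Kontonis, N.~Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. \emph{COLT}, 2020.
\bibitem[Diakonikolas et al.(2023)]{DKRS} I.~Diakonikolas, D.~Kane, L.~Ren, Y.~Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. \emph{NeurIPS}, 2023.
\bibitem[Diakonikolas et al.(2025)]{DIKR} I.~Diakonikolas, G.~Iakovidis, D.~Kane, L.~Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. \emph{NeurIPS}, 2025. arXiv:2505.21475.
\bibitem[Diakonikolas et al.(2026)]{DDWZ} I.~Diakonikolas, J.~Diakonikolas, P.~Wang, N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
\bibitem[Donoho and Stark(1989)]{DS} D.~Donoho, P.~Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49, 1989.
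\bibitem[Kearns(1998)]{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.
\bibitem[Ovchinnikov(2002)]{Ov} S.~Ovchinnikov. Max-min representation of piecewise linear functions. \emph{Beitr\"age Algebra Geom.} 43, 2002.
\bibitem[Song et al.(2017)]{SVWX} L.~Song, S.~Vempala, J.~Wilmes, B.~Xie. On the complexity of learning neural networks. \emph{NeurIPS}, 2017.
\bibitem[Telgarsky(2016)]{Telgarsky} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem[Troiani et al.(2024)]{Troiani} E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro, F.~Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480, 2024.
\bibitem[Zheng(2026)]{Zheng} Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
\end{thebibliography}

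\newpage
\appendix
\section*{Supplemental material}

\section{The algorithm}\label{app:alg}

Divide the labels by $L$ and replace $\eps$ by $\eps/(7L)$. It then suffices to reach accuracy $7\eps$ for $f\in\cH(k,1)$ and $\eps\le1/7$. Let $n=\lceil d\lambda^{-28}\rceil$.
\begin{enumerate}
\item Start with any subspace $U$ of dimension $2k$.
\item Draw $n$ fresh samples. For each test of Definition~\ref{def:tests}, let $\hat M$ be the empirical mean of $\cT\,(zz^\top-P)$, with $\cT$ clipped to $[-\lambda^{-10},\lambda^{-10}]$. Use the power method to find a unit vector $b$ with $|\hat Mb|\ge\|\hat M\|/2$.
\item If $|\hat Mb|\ge\lambda$ for some test, add one such vector $e=\hat Mb/|\hat Mb|$ to $U$ and return to step 2. Abort if $\dim U$ reaches $5k$.
\item Otherwise, put $\phi_a(x)=|u|Y_a(\omega)/\sqrt\ell$ and output $\sum_a\hat c_a\phi_a$. Here $\hat c_a$ is the mean of $y\phi_a(x)$ over $n$ fresh samples.
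\end{enumerate}

\section{Proofs of the main results}

\subsection{Preliminary bounds}

The constants in this subsection do not depend on $C_0$. Since $\log(1+s)\le\sqrt s$,
\[
N\le\binom{\ell+m}{\ell}\le(1+m/\ell)^\ell(1+\ell/m)^m\le e^{2\sqrt{\ell m}}=e^{O(k/\eps)} .
\]
On $I$ we have $1/(tp_\ell(t))\le(\ell/t)^{\ell/2}e^{t/2}=e^{O(k/\eps)}$. Moreover, $f(x)^2\le t+|v|^2$, and $\omega$ is independent of $(t,v,\xi)$.

For each test, $\bar\cT=\E[\cT\mid x]$ is a polynomial of degree at most two in $f(x)$, with coefficients depending on $u$. Let $\bar\cT'$ be its derivative with respect to $f(x)$. The preceding bounds give
\begin{equation}\label{eq:B}
\|\cT\|_2,\ \|\bar\cT'\|_2\ \le\ B=e^{O(k/\eps)} .
\end{equation}
For a unit vector $b$, Gaussian integration by parts in $z$ yields
\begin{equation}\label{eq:stein}
M(\cT)\,b=Pc,\qquad c=\E[(z\cdot b)\,\bar\cT'\,\nabla f]\in V,\qquad |c|\le B .
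\end{equation}
Thus $M(\cT)$ is supported on $PV$, has rank at most $k$, and has trace $\E[\cT\,(|v|^2-q)]$.

We also need the following form of the classical two-constants theorem.

\begin{lemma}\label{lem:two}
Let $\Psi$ be holomorphic on the unit disc with $|\Psi|\le1$. Suppose $|\Psi|\le\delta<1$ on $\Sigma=[1-2\eps,1-\eps]$, where $\eps\le1/4$. Then $|\Psi(0)|\le\delta^{\eps/4}$.
\end{lemma}
\begin{proof}
Set $R(\zeta)=\eps^{-1}\int_\Sigma\log\big|\frac{1-s\zeta}{\zeta-s}\big|\,ds$. This function is continuous on the closed disc, harmonic off $\Sigma$, and zero on the unit circle. It satisfies $R(0)\ge\eps$. For $\zeta,s\in\Sigma$ we have $1-s\zeta\le4\eps$, so on $\Sigma$
\[
R(\zeta)\le\frac2\eps\int_0^{\eps/2}\log\frac{4\eps}{r}\,dr=1+\log8<4 .
\]
Hence $\log|\Psi|+\frac14R\log(1/\delta)$ is subharmonic off $\Sigma$ and has nonpositive upper limits on $\Sigma$ and on the circle. By the maximum principle, it is nonpositive at $0$.
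\end{proof}

\subsection{Proof of Proposition~\ref{prop:stair}}

\paragraph{Choice of $h$.}
Let $h_*(\omega)=\E_vf(\omega+v/\sqrt{t_*})$. This function is $1$-Lipschitz and bounded by $1+\eps$. Let $h=\sum_ah_aY_a$ be its orthogonal projection onto the span of the $Y_a$, so that $\sum_a|h_a|\le2\sqrt N$.

The spherical Laplacian has eigenvalue $j(j+\ell-2)$ on harmonics of degree $j$. Therefore
\[
\|h-h_*\|_2^2\le\frac1{(m+1)(m+\ell-1)}\le\frac1{t_*}.
\]
Define $G$ by \eqref{eq:G}. The Gaussian Poincar\'e inequality bounds the variance in $v$ of $f(\omega+v/\sqrt{t_*})$ by $1/t_*$. Hence
\begin{equation}\label{eq:Gstar}
t_*G(t_*)\le2 .
\end{equation}
The Lipschitz property gives $\sqrt{G(t)}\le\sqrt{G(t_*)}+\sqrt k\,|t^{-1/2}-t_*^{-1/2}|$. Consequently,
\begin{equation}\label{eq:Gcrude}
tG(t)\le9k\quad(0<t\le2t_*),\qquad tG(t)\le9\max(k,\eps^2t)\quad(t>0).
\end{equation}

\paragraph{The tests control the oscillation of $G$.}
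Put $\varphi(w)=\E_\omega(f(\omega+w)-h(\omega))^2$, so that $0\le\varphi(w)\le(3+|w|)^2$. Then
\begin{equation}\label{eq:laplace}
G(t)=\Big(\frac t{2\pi}\Big)^{q/2}\int_{PV}\varphi(w)\,e^{-t|w|^2/2}\,dw,
\qquad
G'(t)=-\frac1{2t}\,\E\big[\varphi(v/\sqrt t)\,(|v|^2-q)\big].
\end{equation}
In particular, $|G'|\le\mathrm{poly}(k/\eps)$ on $I$.

Expand the square in $\varphi$ and use $f(\omega+v/\sqrt t)=f(x)/\sqrt t$. The term $h^2$ does not depend on $v$, so it has zero mean against $|v|^2-q$. The same holds for the noise variance in $\E[y^2\mid x]$. Integrating from $t_0$ to a grid point $s$ gives
\[
G(t_0)-G(s)=\tr M(\cT_{s,0})-2\sum_ah_a\tr M(\cT_{s,a}).
\]
The right side is at most $3k\lambda(1+4\sqrt N)$ in absolute value. Every point of $I$ is within $\lambda$ of the grid, so the oscillation of $G$ on $I$ is at most $\lambda e^{O(k/\eps)}$. For $C_0$ large enough, we obtain
\begin{equation}\label{eq:osc}
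t_*|G(t)-G(t')|\le\delta:=e^{-17k/\eps}\qquad(t,t'\in I).
\end{equation}

\paragraph{Analytic continuation.}
Formula \eqref{eq:laplace} extends $G$ holomorphically to $\Re t>0$. Since $\varphi\ge0$,
\[
|G(t)|\le(|t|/\Re t)^{q/2}\,G(\Re t).
\]
On the disc $|t-t_*|<t_*$ we have $|t|^2<2t_*\Re t$ and $|t|<2t_*$. With \eqref{eq:Gcrude}, this gives
\[
|t_*G(t)|\le5k\,(2t_*/|t|)^{k+2}.
\]
Let $\gamma=t_*G(k/\eps)$, and define on the unit disc
\[
\Psi(\zeta)=\Big(\frac{1-\zeta}2\Big)^{k+2}\ \frac{t_*G(t_*(1-\zeta))-\gamma}{5k+\gamma}.
\]
Then $|\Psi|\le1$. The segment $\Sigma$ corresponds to $t\in[k/\eps,2k/\eps]\subset I$, so $|\Psi|\le\delta$ on $\Sigma$ by \eqref{eq:osc}. Lemma~\ref{lem:two} gives $|\Psi(0)|\le e^{-17k/4}$.

If $\gamma\ge4$, then \eqref{eq:Gstar} would instead give
\[
|\Psi(0)|\ge2^{-k-2}\,\frac{\gamma-2}{5k+\gamma}\ge\frac{2^{-k-1}}{5k+4}\ge e^{-4k}.
\]
Thus $\gamma<4$, and \eqref{eq:osc} shows that $t_*G\le5$ throughout $I$.

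\paragraph{Conclusion.}
We have $\|f-|u|h(\omega)\|_2^2=\E[tG(t)]$, where $t\sim\chi^2_\ell$. We split this expectation into three ranges.
\begin{itemize}
\item The range $I$ contributes at most $5\ell/t_*\le25\eps^2$.
\item We have $\PP(t<t_0)\le(et_0/\ell)^{\ell/2}\le(\eps^2/2)^k$. By \eqref{eq:Gcrude}, this range contributes at most $5\eps^2$.
\item The range $t>t_1$ contributes at most $9e^{-t_1/4}\,\E[te^{t/4}]=9e^{-5k/\eps}\,\ell\,2^{\ell/2+1}\le\eps^2$.
\end{itemize}
The total is less than $36\eps^2$. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:alpha}}

Take $C_0$ large enough that $B\le1/\lambda$ and that $3k$ rounds involve at most $\lambda^{-2}$ tests in total.

\paragraph{Estimation.}
Clipping changes $\cT$ by at most $\lambda^5|\cT|^{3/2}$. By H\"older's inequality and \eqref{eq:B}, it changes $M(\cT)$ by $O(\lambda^5B^{3/2})\le\lambda^3/2$ in operator norm.

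For a unit vector $b$, the clipped test times $(z\cdot b)^2-|Pb|^2$ has subexponential norm $O(\lambda^{-10})$. Apply Bernstein's inequality on a $1/4$-net of the sphere of size $9^d$. This gives $\|\hat M-M(\cT)\|\le\lambda^3$, except with probability $\lambda^3$.

The power method with a random start also fails with probability at most $\lambda^3$ after $O(\log(d/\lambda))$ iterations. From now on, assume that none of these failures occurs. This has probability at least $1-2\lambda$.

\paragraph{Number of rounds.}
Let the columns of $O$ be an orthonormal basis of $V$, and put $X=PO$. Consider the potential
\[
\Phi(U)=\det(X^\top X+\lambda^8I_k)\in[\lambda^{8k},2^k].
\]
Adding a unit vector $e\perp U$ subtracts $X^\top ee^\top X$ from $X^\top X$. This multiplies $\Phi$ by
\[
1-e^\top X(X^\top X+\lambda^8I_k)^{-1}X^\top e=\min_{c\in V}\big(|e-Pc|^2+\lambda^8|c|^2\big).
\]
For the vector $e$ of step 3, equation \eqref{eq:stein} provides $c\in V$ with $|e-Pc|\le\lambda^2$ and $|c|\le B/\lambda\le\lambda^{-2}$. The factor is therefore at most $2\lambda^4$. Since $2^k(2\lambda^4)^{3k}<\lambda^{8k}$, fewer than $3k$ vectors are added, and the algorithm does not abort.

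\paragraph{Output.}
At step 4, every test satisfies $\|M(\cT)\|\le2\lambda+\lambda^3\le3\lambda$. The functions $\phi_a$ are orthonormal, and by Proposition~\ref{prop:stair} their span is within $6\eps$ of $f$. Since $\E[y^2\phi_a^2]=O(k)$, the total squared error of the coefficients has mean $O(Nk/n)\le\eps^2/100$. By Markov's inequality, the final error is at most $7\eps$, except with a further probability $1/100$.

A product with $\hat M$ costs $O(nd+dk)$ operations. The basis $Y_a$ is obtained by Gram--Schmidt from the known spherical moments, in time $e^{O(k/\eps)}$. This gives the stated running time.

For the SQ implementation, query every entry of every test matrix to accuracy $\lambda^3/(2d)$, and every coefficient to accuracy $\eps/\sqrt N$. These are means of variables with $L^2$ norm at most $\lambda^{-O(1)}$, so they can be clipped, as follows. For the coefficients, clipping at a level $\lambda^{-O(1)}$ is enough. For the matrices, clip each coordinate of $x$ at $\lambda^{-20}$, obtaining $\tilde x$, and use $z\approx P\tilde x$. The coordinates of $x-\tilde x$ are independent and centred, with variance $O(\lambda^{40})$. By Cauchy--Schwarz, this changes each matrix by $O(\lambda^{10})$ in operator norm. It thus suffices to query the means of $\cT\tilde x_i\tilde x_j$ and of $\cT$, with $\cT$ clipped. Hence $d^2\lambda^{-O(1)}$ queries of tolerance $\lambda^{O(1)}/d$ suffice. \qed

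\paragraph{Proof of Corollary~\ref{cor:alpha}.}
The Poincar\'e inequality forces $\eps\le L$. Add to $U$ any $2k$ directions orthogonal to $V$. This changes neither $J_U$ nor $\E[f\mid u]$. Apply Proposition~\ref{prop:stair} to $f/L$ with parameter $\eps/(7L)$. Its conclusion fails, so some test satisfies
\[
3\lambda<\|\E[\cT J_U]\|\le B\,(\E\|J_U\|_F^2)^{1/2}.
\]
The claim now follows from \eqref{eq:alpha}. \qed

\subsection{Proof of Lemma~\ref{lem:sq}}

Write $Y=(u,F(u,Wx'))$, and let $\PP_W$ be the law of $(x',Y)$. Its marginals do not depend on $W$; let $\PP_0$ be their product. Let $W,W'$ be independent and uniformly distributed, and set $\varrho=\|WW'^\top\|$. Define
\[
\zeta_j(Y)=\sum_{|\mathbf j|=j}\E[H_{\mathbf j}(Wx')\mid Y]\,H_{\mathbf j},
\qquad
\mathcal V=\sum_{j\ge1}\E\varrho^j\cdot\E\|\zeta_j(Y)\|_2^2 .
\]
For each value of $Y$, $\zeta_j(Y)$ is a polynomial on $\R^q$ that does not depend on $W$.

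\paragraph{One query.}
We claim that, for bounded $\psi$,
\begin{equation}\label{eq:var}
\E_W(\PP_W\psi-\PP_0\psi)^2\le\mathcal V\cdot\PP_0\psi^2 .
\end{equation}
First let $\psi$ be a polynomial in $x'$ whose coefficients are bounded functions of $Y$. Denote its Hermite components by $\psi_j$. Then
\[
\PP_W\psi-\PP_0\psi=\sum_{j\ge1}\E_Y\big\langle\psi_j(\cdot,Y),\ \zeta_j(Y)\circ W\big\rangle .
\]
For $\zeta$ of Hermite degree exactly $j$, we have $|\langle\zeta\circ W,\zeta\circ W'\rangle|\le\varrho^j\|\zeta\|_2^2$. The conditional mean of $\varrho^j$ given $W$ is $\E\varrho^j$. By the Schur test, the map $p\mapsto\langle p,\zeta\circ W\rangle$ into $L^2(W)$ therefore has norm at most $(\E\varrho^j)^{1/2}\|\zeta\|_2$. Minkowski's inequality, followed by Cauchy--Schwarz in $Y$ and in $j$, gives \eqref{eq:var} for these $\psi$.

Such $\psi$ are dense in $L^2(\PP_0+\E_W\PP_W)$. Indeed, sums of bounded products $a(Y)b(x')$ are dense, and $b$ can be approximated by polynomials because $x'$ is Gaussian under both measures. Both sides of \eqref{eq:var} are continuous in this norm, which proves the claim.

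\paragraph{Bounding $\mathcal V$.}
The terms with $j\le D$ sum to at most $\kappa_D(F)$. For $j>D$,
\[
\E\|\zeta_j\|_2^2\le\binom{q+j-1}{j}\le q^{D+1}\binom{q+j-D-2}{j-D-1}.
\]
These terms therefore sum to at most $\E[(q\varrho)^{D+1}(1-\varrho)^{-q}]$.

Each entry of $WW'^\top$ is distributed as a coordinate of a uniform unit vector. Hence $\E\varrho^{2(D+1)}\le C_D(q^2/d')^{D+1}$.

For the other factor, the inequality $\varrho\le\frac1{4q}+q\varrho^2$ implies $1+\varrho\le e^{1/(4q)}(1-\varrho^2)^{-q}$. Consequently,
\[
(1-\varrho)^{-2q}\le2(1-\varrho^2)^{-s},\qquad s=4q^2 .
\]
Take $W=(I_q,0)$, and obtain $W'$ by orthonormalising the rows of a Gaussian matrix $Z=(Z_1,Z_2)$, where $Z_1$ is $q\times q$. Then
\[
1-\varrho^2\ge\det(Z_2Z_2^\top)/\det(ZZ^\top).
\]
Each determinant is a product of $q$ independent $\chi^2$ variables, with between $d'-2q$ and $d'$ degrees of freedom. By Cauchy--Schwarz,
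\[
\E(1-\varrho^2)^{-s}\le\Big(\frac{d'+4s}{d'-2q-4s}\Big)^{qs}=O(1).
\]
A further application of Cauchy--Schwarz, together with $q^2\le(d')^{1/4}$, gives
\[
\mathcal V\le\kappa_D(F)+C_D(d')^{-(D+1)/4}.
\]

\paragraph{Adaptive queries.}
Replacing $F$ by $\tilde F$ changes the mean of a query by at most $2\beta$. So for the targets $\tilde F(u,Wx')$, the mean square deviation of a query from $\PP_0\psi$ is at most $\mathcal V'=2\mathcal V+8\beta^2$.

Fix the learner's random bits and answer each query by its mean under $\PP_0$. The resulting queries and output $\hat f$ do not depend on $W$. By Chebyshev's inequality, all answers are valid except with probability $Q\mathcal V'/\tau^2$ over $W$.

Since $F$ is $a$-spread, $\PP_0(|y-\hat f|\ge a)\ge1/10$. Except with probability $400\mathcal V'$ over $W$, the same event has probability at least $1/20$ under the true target. In that case the error of $\hat f$ exceeds $a/5$.

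Consider the oracle that returns the $\PP_0$ answer whenever this is valid, and the true mean otherwise. Success against it requires $Q\mathcal V'/\tau^2+400\mathcal V'\ge2/3$. Since $Q/\tau^2\ge1$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $q=\lfloor k/2\rfloor$, $D=4A-1$, $d'=d-q$ and $\vartheta=160\Lambda_D\eps/L$. For $c$ small enough, Proposition~\ref{prop:hard} applies. Multiply its function $F$ by $L/(2\Lambda_D)$. The result is $(L/2)$-Lipschitz and $5\eps$-spread, and $\kappa_D$ is unchanged. Lemma~\ref{lem:sq} with $\beta=0$ gives the theorem. \qed

\section{Explicit constructions of the hard targets}

We use the following fact about quantiles twice. Let $\mu_r$ be probability densities on $[0,1]$ that are bounded below by $1/2$ and satisfy $|\mu_r(c)-\mu_{r'}(c)|\le K|r-r'|$. Their distribution functions have slope at least $1/2$ and are $K$-Lipschitz in $r$. Hence their quantile functions are $2$-Lipschitz in the argument and $2K$-Lipschitz in $r$.

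\subsection{A deterministic source of randomness}

\begin{lemma}\label{lem:design}
Let $q\ge4$, and let $\theta$ be uniform on $S^{q-1}$. There is a $C_D\sqrt q$-Lipschitz function $\chi:S^{q-1}\to[0,1]$ such that $\chi(\theta)$ is uniform and $\E[p(\theta)\mid\chi]=\E p(\theta)$ for every polynomial $p$ of degree at most $D$.
\end{lemma}
\begin{proof}
Write $\sqrt q(\theta_1,\theta_2)=r(\cos\phi,\sin\phi)$. The angle $\phi$ is uniform and independent of $r$, and $r$ has density
\[
\pi_q(r)=\tfrac{q-2}{q}\,r\,(1-r^2/q)^{(q-4)/2}\le r .
\]
On $[1/2,1]$, this density is bounded below and Lipschitz, uniformly in $q$. Fix Lipschitz functions $b_0,\dots,b_D$ supported in $[1/2,1]$ such that $\int b_i(r)r^{2j}\,dr=\mathbf 1\{i=j\}$ for $0\le i,j\le D$.

For $r_0<1/2$, let $\eta^0_r$ be the uniform density on $[0,\min(1,r/r_0)]$. For $c\in[0,1]$, set
\[
m_j(c)=\int(\eta^0_r(c)-1)\,r^{2j}\pi_q(r)\,dr,
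\qquad
\eta_r(c)=\eta^0_r(c)-\sum_{j=0}^Dm_j(c)\frac{b_j(r)}{\pi_q(r)} .
\]
We have $|m_j(c)|\le\int_0^{r_0}(r_0/r)\,r\,dr=r_0^2$ and $\int_0^1m_j=0$. Choose $r_0$ small in terms of $D$. Then every $\eta_r$ is a probability density. For $r\ge r_0$, it takes values in $[1/2,3/2]$ and is $C_D$-Lipschitz in $r$. By construction,
\begin{equation}\label{eq:match}
\E_r[\eta_r(c)\,r^{2j}]=\E r^{2j}\qquad(0\le j\le D).
\end{equation}

Let $R_r$ be the quantile function of $\eta_r$, and define
\[
\chi(\theta)=R_r\Big(\tfrac1\pi\,\mathrm{dist}\big((D+1)\phi,\ 2\pi\mathbb Z\big)\Big).
\]
Given $r$, this variable has density $\eta_r$. For $r\le r_0$ we have $R_r(s)=rs/r_0$, and for $r\ge r_0$ the quantile fact applies. So $\chi$ is a $C_D$-Lipschitz function of $r(\cos\phi,\sin\phi)$, which gives the Lipschitz bound.

Finally, $\E[p(\theta)\mid\theta_1,\theta_2]$ is a polynomial of degree at most $D$. The function $\chi$ is invariant under $\phi\mapsto\phi+2\pi/(D+1)$. Averaging the polynomial over these rotations removes every nonzero angular frequency and leaves a polynomial in $r^2$. Therefore \eqref{eq:match} gives $\E[\psi(\chi)p(\theta)]=\E p(\theta)\int_0^1\psi$ for every bounded $\psi$.
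\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

\paragraph{A label law without low frequencies.}
Let $\mathbb B_r\subset\R^q$ be the ball of radius $r$, and recall that $\vol(\mathbb B_{\sqrt q})\le(2\pi e)^{q/2}$. For $c\in[0,1]$ and $w\ne0$, let $1+\nu_c(w)$ be the value at $c$ of the uniform density on $[0,\min(1,|w|/\sqrt q)]$.

The function $\nu_c$ is radial and supported in $\mathbb B_{\sqrt q}$. It satisfies $\int_0^1\nu_c\,dc=0$ and $|\nu_c(w)|\le\sqrt q/|w|$. In particular, $\|\nu_c\|_{L^1}\le2\vol(\mathbb B_{\sqrt q})$.

Let $\iota:[0,\infty)\to[0,1]$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Put $\Omega=\sqrt q/100$, and define
\[
b(w)=\iota(|w|/\sqrt q),\qquad
K(w)=(2\pi)^{-q}\!\int\iota(|s|/\Omega)\,e^{is\cdot w}\,ds,\qquad
Z=(2\pi)^{-q}\vol(\mathbb B_{2\Omega}).
\]
Then $|K|\le Z$ and $|\nabla K|\le2\Omega Z$. An integration by parts gives $|w\cdot\nabla K(w)|\le(q+2)Z$. Moreover,
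\[
Z\vol(\mathbb B_{2\sqrt q})\le(e/25)^q\le9^{-q}.
\]
So the operator $\sigma\mapsto b\,(K*\sigma)$ has norm at most $9^{-q}$ on $L^1(\R^q)$. A Neumann series therefore solves
\[
\sigma_c=\nu_c+b\,(K*\sigma_c).
\]
The solution is radial, is supported in $\mathbb B_{2\sqrt q}$, and satisfies $\int_0^1\sigma_c\,dc=0$. It also satisfies $\|\sigma_c\|_{L^1}\le4\vol(\mathbb B_{\sqrt q})$, and hence $Z\|\sigma_c\|_{L^1}\le9^{-q}$. Define
\begin{equation}\label{eq:mu}
\mu_w(c)=1+\nu_c(w)-(1-b(w))(K*\sigma_c)(w)=1+(\sigma_c-K*\sigma_c)(w).
\end{equation}
For $|w|\le\sqrt q$, this is the uniform density on $[0,|w|/\sqrt q]$. For $|w|\ge\sqrt q$, the kernel bounds give
\[
|\mu_w(c)-1|\le9^{-q},\qquad
|w\cdot\nabla_w\mu_w(c)|\le\big(2+(q+2)+4\Omega\sqrt q\big)\,9^{-q}\le1 .
\]
In the second bound, we split $w=(w-w')+w'$ inside the convolution and use $|w'|\le2\sqrt q$. Thus every $\mu_w$ is a probability density on $[0,1]$.

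\paragraph{The target.}
Let $Q_\rho$ be the quantile function of $\mu_w$ for $|w|=\rho$. By the explicit form for $\rho\le\sqrt q$ and the quantile fact for $\rho\ge\sqrt q$,
\[
|\partial_sQ_\rho(s)|\le2\min(1,\rho/\sqrt q),\qquad
|\partial_\rho Q_\rho(s)|\le2/\max(\rho,\sqrt q).
\]
With $\chi$ from Lemma~\ref{lem:design}, set $g(w)=Q_{|w|}(\chi(w/|w|))$ and $g(0)=0$. Then $0\le g\le1$, the function $g$ is $C_D$-Lipschitz, and $|w\cdot\nabla g(w)|\le2$. Define
\[
F(u,v)=\frac{g(\varsigma v)}{\varsigma},\qquad \varsigma=\frac{\sqrt q}{\vartheta|u|},\qquad F(0,v)=0 .
\]
This function is continuous and positively homogeneous. With $w=\varsigma v$, its gradients satisfy
\[
\nabla_vF=\nabla g(w),\qquad |\nabla_uF|=\frac{\vartheta}{\sqrt q}\,|g(w)-w\cdot\nabla g(w)|\le3 .
\]
Hence $F$ is $\Lambda_D$-Lipschitz, for a constant depending only on $D$.

\paragraph{Conditional moments.}
Fix $u$ with $0<|u|^2\le q/\vartheta$, so that $\varsigma^2\ge1/\vartheta$. Condition on $|v|$ and apply Lemma~\ref{lem:design}. For $|\mathbf j|\le D$ and bounded $\psi$, this gives
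\[
\E[\psi(g(\varsigma v))\,H_{\mathbf j}(v)]=\int_0^1\psi(c)\,\E[\mu_{\varsigma v}(c)\,H_{\mathbf j}(v)]\,dc .
\]
By \eqref{eq:mu}, the Fourier transform of $w\mapsto\mu_w(c)-1$ vanishes on $\mathbb B_\Omega$ and is bounded by $\|\sigma_c\|_{L^1}$. Also,
\[
|\E[H_{\mathbf j}(v)e^{i\varsigma s\cdot v}]|\le(\varsigma|s|)^{|\mathbf j|}e^{-\varsigma^2|s|^2/2}\le C_De^{-3\varsigma^2|s|^2/8}.
\]
It follows that
\begin{align*}
\big|\E[(\mu_{\varsigma v}(c)-1)H_{\mathbf j}(v)]\big|
&\le C_D\,e^{-\varsigma^2\Omega^2/8}\,\frac{4(2\pi e)^{q/2}}{(2\pi)^q}\int e^{-\varsigma^2|s|^2/4}\,ds\\
&=4C_D\,e^{-\varsigma^2\Omega^2/8}\,(2e/\varsigma^2)^{q/2}\\
&\le\Delta:=e^{-10^{-5}q/\vartheta},
\end{align*}
provided $\vartheta$ is small enough in terms of $D$. We may also assume $\Delta\le1/2$.

Taking $\mathbf j=0$ shows that the density of $g(\varsigma v)$ lies in $[1/2,2]$. For $1\le|\mathbf j|\le D$, we then obtain $|\E[H_{\mathbf j}(v)\mid u,F]|\le2\Delta$.

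For the remaining values of $u$, this conditional expectation has mean square at most $1$ given $u$. These values have probability at most $2^{q/2}e^{-q/(4\vartheta)}$. Thus
\[
\kappa_D(F)\le(q+1)^D\big(4\Delta^2+2^{q/2}e^{-q/(4\vartheta)}\big)\le e^{-c_Dq/\vartheta}
\]
for $\vartheta\le c_D$, when $c_D$ is small enough.

\paragraph{Spread.}
The event $q/4\le|u|^2\le q/\vartheta$ has probability at least $1/2$. On this event, the inequality $|F-b|<\vartheta/16$ confines $g(\varsigma v)$ to an interval of length at most $1/4$, for any $b\in\R$. Such an interval has conditional probability at most $1/2$. Hence $F$ is $(\vartheta/16)$-spread, even with $3/4$ in place of $9/10$. \qed

\subsection{Proof of Corollary~\ref{cor:relu}}

Uniform approximation is not sufficient here, because exact labels could carry information in their last digits. We use the following theorem of \citet{ABP}. Suppose that $\Theta_n\to\Theta$ in $W^{1,p}(\R^r,\R^r)$ with $p\ge r$, and let $E\subset\{\det D\Theta\ne0\}$ be bounded and measurable. Then the images under $\Theta_n$ of Lebesgue measure on $E$ converge in total variation to its image under $\Theta$. By multiplying with a cutoff, local convergence is enough.

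Let $F$ be the function just constructed. Average it over rotations of $\R^{2q}$ near the identity, using a smooth kernel. This preserves homogeneity and the Lipschitz bound, and makes the function smooth away from $0$. Then interpolate it linearly on the cones over a sufficiently fine regular triangulation of the boundary of the cube.

This produces homogeneous, piecewise linear, $2\Lambda_D$-Lipschitz functions $F_n$ that converge to $F$ in $W^{1,p}_{\rm loc}$ for every finite $p$. Each $F_n$ is a maximum of minima of its linear pieces \citep{Ov}, and is therefore a bias-free ReLU network.

The derivative of $F$ in the angle $\phi$ is nonzero almost everywhere, since both quantile functions are bi-Lipschitz at positive radii. So $\nabla_vF\ne0$ almost everywhere. On bounded subsets of $\{\partial_{v_i}F\ne0\}$, apply the cited theorem to the maps that replace the coordinate $v_i$ by $F_n(u,v)$, and then project onto $(u,y)$.

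By linearity and approximation by simple functions, the image of any integrable signed density under $(u,F_n)$ converges in total variation to its image under $(u,F)$. Applied to the Gaussian density, this shows that $F_n$ is $(\vartheta/16)$-spread for large $n$. Applied to $H_{\mathbf j}$ times that density, it shows that the $L^1$ norm of $X_n=\E[H_{\mathbf j}(v)\mid u,F_n]$ converges to the corresponding norm for $F$.

By H\"older's inequality, $\E X_n^2\le(\E|X_n|)^{2/3}(\E H_{\mathbf j}^4)^{1/3}$. Hence $\kappa_D(F_n)\le e^{-c_D'q/\vartheta}$ for large $n$ and small $\vartheta$. The proof of Theorem~\ref{thm:lower} left a spare factor $2$ in the Lipschitz constant, so it applies to $F_n$. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

We may assume that $A$ is an integer. Set $q=8A$ and $D=4q-1$. Let $T=2^J$ be large, and put $\rho=e^{1/T}$ and $r=e^{-T/q}$. Implicit constants below may depend on $A$, unless stated otherwise.

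Let $h_0$ be the tent function of height one supported on $[\rho^{1/3},\rho^{2/3}]$. Define
\[
h_j(s)=\sum_{0\le i<2^j}h_0(s/\rho^i),\qquad h_\infty(s)=\sum_{i\in\mathbb Z}h_0(s/\rho^i).
\]
For $u\in\R$ and $v\in\R^q$, write $|v|_1=\sum_i|v_i|$ and $s=|v|_1/(r|u|)$. Set
\[
\tilde F(u,v)=|u|\,h_{2J}(s),\qquad F(u,v)=|u|\,h_\infty(s),
\]
both equal to zero at $u=0$. The function $h_{2J}$ vanishes for $s\le1$ and satisfies $|sh_{2J}'(s)|=O(T)$. Hence $\tilde F$ is $L$-Lipschitz with $L=O(Te^{T/q})$.

\paragraph{Size of the network.}
Let $c_j=\rho^{2^j}$. Define two continuous piecewise linear functions by the following values, interpolating linearly on the remaining intervals.
\begin{itemize}
\item The fold $\phi_j(s)$ equals $s$ for $s\le c_j\rho^{-1/6}$, and equals $s/c_j$ for $s\ge c_j\rho^{1/6}$.
\item The gate $g_j(s)$ equals $0$ on $[c_j\rho^{-1/6},c_j\rho^{1/6}]$, and equals $1$ outside $(c_j\rho^{-1/3},c_j\rho^{1/3})$.
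\end{itemize}
We claim that $h_{j+1}=\min(g_j,\,h_j\circ\phi_j)$. On the interval where $g_j=0$, both sides vanish. Elsewhere, $h_j\circ\phi_j=h_{j+1}$, and $g_j=1$ on the support of this function.

Unrolling the recursion gives a network with $2J$ stages. Each stage folds its argument and updates a running minimum of gates, using an absolute constant number of neurons. Now use $|v|_1$ as the input and multiply every bias by $r|u|$, which is carried through the layers. Dividing the output by $r$ gives a bias-free network for $\tilde F$. It has at most $C(J+q)$ neurons, where $C$ is absolute.

\paragraph{Comparison with the periodic target.}
The functions $F$ and $\tilde F$ agree when $1\le s\le e^T$. The volume of the $\ell_1$ ball gives
\[
\PP(s<1)\le\frac{\E(2r|u|)^q}{q!\,(2\pi)^{q/2}}\le r^q=e^{-T}.
\]
The bounded density of $u$ gives $\PP(s>e^T)\le q/(re^T)\le qe^{-T/2}$. We may therefore take $\beta=O(e^{-T/2})$ in Lemma~\ref{lem:sq}.

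\paragraph{Conditional moments.}
The value of $F$ is determined by $u$ and the phase $\Xi=T\log|v|_1\bmod1$. Let $p$ be a monomial of degree $n\le D$, and let $j\ne0$ be an integer. The radius and the direction of $v$ are independent, so Stirling's formula for the Gamma function gives
\[
\big|\E[p(v)e^{2\pi ij\Xi}]\big|\le\big|\E|v|^{n+2\pi ijT}\big|
=2^{n/2}\,\frac{\big|\Gamma(\frac{q+n}2+\pi ijT)\big|}{\Gamma(q/2)}=O(e^{-|j|T}).
\]
Summing the Fourier series shows that $\Xi$ has density $1+O(e^{-T})$. It also shows that $\E[H_{\mathbf j}(v)\mid\Xi]=O(e^{-T})$ for $1\le|\mathbf j|\le D$. By Jensen's inequality, $\kappa_D(F)=O(e^{-2T})$.

Given $u$, we have $h_\infty(s)=0$ with probability $2/3+o(1)$, and $h_\infty(s)\ge1/2$ with probability $1/6+o(1)$, as $T\to\infty$. Since $\PP(|u|\ge1/4)>4/5$, the function $F$ is $(1/16)$-spread for large $T$.

\paragraph{Conclusion.}
Take $d'=\lceil e^{T/q}\rceil$, $d=d'+1$ and $\eps=1/80$. Lemma~\ref{lem:sq} gives $Q/\tau^2=\Omega(e^T)$. On the other hand, $(dL/\eps)^A=O(T^Ae^{T/4})$. So for large $J$, the factor depending on the size is at least $e^{T/2}=\exp(2^{J-1})$ whenever $S\ge C(J+q)$. Taking $J=\lfloor S/C\rfloor-q$ proves the theorem. \qed

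\end{document}
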